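# Lower Bounds for Weight-Independent Relaxations of the Matrix Interdiction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix interdiction problem asks us to delete $k$ of the $n$ columns of a nonnegative matrix so that the weighted sum of the row maxima is as small as possible. Kasiviswanathan and Pan gave a greedy algorithm with approximation ratio $s=n-k$. We study how far this ratio can be improved by linear and semidefinite relaxations whose constraints may depend on the matrix and on $k$, but not on the row weights. For an absolute constant $\kappa$ and all $s\ge2$, $t\ge 1$ and $n\ge s^{\kappa}$, we construct a 0/1 matrix on which every such relaxation of size $n^t$ has integrality gap at least $s^{1-\kappa\log s/\log n}/(\kappa t)$. No complexity assumption is used. We also give a linear program with gap at most $s/t$. For matrices with at most $2n$ rows and $2\le t\le s\le 2^{\sqrt{\log n}}$, the best worst-case gap at size $n^t$ is therefore $\Theta(s/t)$.

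## 1 Introduction

In this paper, we ask whether mathematical programming can beat the greedy algorithm for *matrix interdiction*. The problem was introduced by Kasiviswanathan and Pan [11] as a model of border control. The columns of a matrix are border crossings, the rows are source-destination pairs, and each row is weighted by the probability that an evader travels between that pair. We close $k$ of the $n$ crossings, and the evader uses the best of the remaining $s=n-k$. In [11] the problem is shown to be NP-hard to approximate within an additive error $n^\gamma$, and deleting the $k$ heaviest columns is shown to give an $s$-approximation.

Border models of this kind are commonly solved as mixed integer programs, whose relaxations are strengthened by valid inequalities [16, 17]. We consider all relaxations in which the row weights appear only in the objective. They may use any valid inequalities, auxiliary variables and semidefinite constraints, and they need not be efficiently constructible. We prove that for $2\le t\le s\le 2^{\sqrt{\log n}}$ and at most $2n$ rows, the best worst-case integrality gap of such relaxations of size $n^t$ is $\Theta(s/t)$. In this range, polynomial size improves the greedy ratio by only a constant factor, and semidefinite constraints gain at most a constant factor over linear ones. When $s=n^\delta$ for a small enough $\delta=\delta(\varepsilon)$, the gap is still at least $s^{1-\varepsilon}$, even at size $2^{s^{\varepsilon/3}}$.

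On 0/1 matrices, the problem is also known as *minimum $s$-union*. Chlamtáč, Dinitz and Makarychev [7] gave an $O(n^{1/4+\varepsilon})$-approximation for it, which beats the greedy ratio when $s$ is large. Manurangsi, Rubinstein and Schramm [15] ruled out a polynomial time $o(\sqrt s)$-approximation under a strong planted clique hypothesis. Polynomial integrality gaps are known for the basic semidefinite relaxation and the Sherali–Adams hierarchy [7, 8]. They are also known for the sum-of-squares hierarchy, on this problem and on the related densest subgraph problem [4, 10, 18]. As powers of $n$, those gaps are much larger than ours, but each concerns one particular family of relaxations.

Lower bounds against arbitrary relaxations go back to Yannakakis [19]. Lee, Raghavendra and Steurer [14] proved them for semidefinite relaxations of constraint satisfaction problems. Kothari and Lin [13] recently made these bounds exponential, and further exponential bounds are obtained in [20] from bounded independence. So large size bounds for semidefinite programs are not new in themselves. Our contribution is the optimal dependence of the gap on both $s$ and the size. We know of no earlier $\Omega(s)$ gap for all polynomial size relaxations of this problem, even linear ones. Our proof does not use the theorems of [13, 14, 20].

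The proof borrows several ideas. The hard weights describe a sparse random hypergraph, as in [7]. The fractional solution is a truncated likelihood ratio. This is the pseudo-calibration method of Barak *et al.* [3], which Brown-Cohen and Raghavendra [6] applied to arbitrary linear programs. Testing positivity against matrix functions of nearly low degree comes from [14]. The main difficulty is that the truncated likelihood ratio has very large coefficients of both signs. We handle this by starting from a truly positive matrix and deforming it in small steps, using positivity at one step to build the test functions for the next.

The paper is organized as follows. Section 2 defines relaxations and their gap. Section 3 proves a lower bound on semidefinite certificates. Section 4 constructs the hard matrix, and Section 5 gives the matching linear program.

## 2 Relaxations of Matrix Interdiction

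We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. Let $M$ be a nonnegative $m\times n$ matrix and let $s=n-k\ge1$. For $J\subseteq[n]$, define $y(J)\in\mathbb R^m$ by $y_i(J)=\max_{j\in J}M_{i,j}$, with $y(\emptyset)=0$.

**Definition 1 (Weighted Matrix Interdiction).** *For row weights $p\in\mathbb R^m_{\ge0}$, the problem is to compute*
$$opt(p)=\min_{J\subseteq[n],\,|J|=s}\ p\cdot y(J).$$

This is the problem of [11] after row $i$ is multiplied by $p_i$.

**Definition 2 (Relaxation).** *A relaxation of size $R$ for $(M,k)$ consists of two affine maps on a finite-dimensional affine space: a map $\mathcal A$ into the real symmetric $R\times R$ matrices, and a map $\eta$ into $\mathbb R^m$. For every $J$ of size $s$ there must be a point $z_J$ with $\mathcal A(z_J)\succeq0$ and $\eta(z_J)=y(J)$. Its value is*
$$rel(p)=\inf\{p\cdot\eta(z):\mathcal A(z)\succeq0\}.$$
*Its gap is the infimum of all $\alpha\ge1$ such that $opt(p)\le\alpha\cdot rel(p)$ for every $p\ge0$.*

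A linear program with $R$ inequalities is the case of diagonal $\mathcal A$.

**Border Networks.** In the border model, $M$ holds the route reliabilities and $p$ holds the probabilities of the source-destination pairs. Every 0/1 matrix arises from a network with one source per row and a single destination. Definition 2 thus allows constraints tailored to the network and the budget, provided they are valid for all probabilities. Some restriction of this kind is necessary, since otherwise the single inequality $p\cdot\eta\ge opt(p)$ would be exact.

We use the following standard factorization [9, 19].

**Lemma 1.** *For a relaxation of size $R$, there are nonzero matrices $A_J\succeq0$ of a common order at most $R+1$ with the following property. Whenever $\gamma\le rel(p)$, there is $B\succeq0$ such that $p\cdot y(J)-\gamma=\operatorname{Tr}(A_JB)$ for all $J$ of size $s$.*

*Proof.* Restrict to the affine hull of the feasible set, and take a relative interior point $z_0$. The kernel of $\mathcal A(z_0)$ lies in the kernel of $\mathcal A(z)$ for every feasible $z$, and hence for every $z$ in the hull. After this common kernel is removed, the program is strictly feasible. Duality gives $B_0\succeq0$ and $\lambda\ge0$ with $p\cdot\eta(z)-\gamma=\operatorname{Tr}(\mathcal A(z)B_0)+\lambda$ on the hull. Take $A_J=\mathcal A(z_J)\oplus1$ and $B=B_0\oplus\lambda$. □

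## 3 Lower Bound for Certificates

In this section, we show that small semidefinite certificates cannot prove that a random set contains no member of a well-spread family.

Let $V=[s]\times[N]$, and call each set $\{j\}\times[N]$ a *class*. A *transversal* is a set $x\subseteq V$ with one element $x_j$ from each class. The next definition is a bounded-size variant of the spread condition in [1].

**Definition 3 (Spread Distribution).** *A random transversal $x$ is $r$-spread if, for every $E\subseteq V$ with $|E|\le r$, the probability $\Pr[E\subseteq x]$ is either $0$ or lies in $[N^{-|E|},N^{-|E|/4}]$.*

**Setting.** Throughout this section, $s\ge s_0$ for a sufficiently large absolute constant $s_0$, the number $t$ is a positive integer, and
$$N\ge s^{10^6},\qquad D=1000t<s,\qquad \sigma=\tfrac1{10}\sqrt{\ln N}.$$
Let $x$ be a $(D+1)$-spread random transversal. To each $x$ in its support, assign a nonzero matrix $A_0(x)\succeq0$ of order $R\le N^t$.

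Let $\xi\in\mathbb R^V$ be a standard Gaussian vector independent of $x$, and let $H=\{e:\xi_e\ge\sigma/2\}$. Elements belong to $H$ independently, each with the same probability $\beta\le e^{-\sigma^2/8}=N^{-1/800}$. A *certificate* for $H$ is a matrix $B\succeq0$ such that
$$|x\setminus H|-1=\operatorname{Tr}(A_0(x)B)\quad\text{for all }x\text{ in the support}.$$
We will show that most $H$ have no certificate. Put
$$U=N^t,\quad C=(s+1)^D,\quad \Gamma=(s+1)^{5000},\quad L=2s\Gamma,\quad \nu=\lceil30\ln U\rceil,\quad \rho=\frac1{1000\sigma L\nu}.$$
Since $s_0$ is large,
$$\Gamma^t=C^5,\quad C^{100}\le U,\quad \sigma/\rho\le N^{1/100},\quad (2/3)^{2\nu}\le U^{-24},\quad U^{3/(2\nu)}\le e^{1/20}.$$
Also, any fixed absolute constant raised to the power $D$ is at most $C$. We use these estimates freely. The operator and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$.

**Normalization.** We rescale the factorization in the spirit of [5]. Remove the common kernel of the $A_0(x)$, and choose a matrix of largest determinant in their convex hull. After a congruence, which preserves the existence of certificates, this matrix is $I$. Differentiating the determinant in the direction $A_0(x)-I$ gives $\operatorname{Tr}A_0(x)\le R$. Since $I$ lies in the convex hull, every certificate has $\operatorname{Tr}B\le s$. Set $A(x)=A_0(x)+I/(10s)$, so that
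$$A(x)\succeq C^{-1}I,\qquad \operatorname{Tr}A(x)\le2U.\tag{1}$$

**Planting and Extrapolation.** Let $w_e=\exp(\sigma\xi_e-\sigma^2/2)$ and $w_S=\prod_{e\in S}w_e$. Then $\mathbb Ew_e=1$ and $\mathbb Ew_e^2=N^{1/100}$. For bounded measurable $f$,
$$\mathbb E[w_Sf(\xi)]=\mathbb Ef(\xi+\sigma\mathbf 1_S).\tag{2}$$

For a scalar or matrix function $f$ on the subsets of a transversal $x$, write $\Delta_Tf=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(S)$. Then $f(S)=\sum_{T\subseteq S}\Delta_Tf$. The *degree* of $f$ is the largest $|T|$ with $\Delta_Tf\ne0$, which is its degree as a multilinear polynomial. With $c_i=\sum_{j=0}^{D-i}(-1)^j\binom{s-i}{j}$, we have
$$\sum_{S\subseteq x,\,|S|\le D}c_{|S|}f(S)=\sum_{T\subseteq x,\,|T|\le D}\Delta_Tf.\tag{3}$$
If $f$ has degree at most $D$, this equals $f(x)$. Each sum has at most $C$ terms, and $|c_i|\le C$.

**The Deformation.** Let $\mathcal E$ consist of the sets $E$ with $|E|\le D$ and $\Pr[E\subseteq x]>0$. Call $E\in\mathcal E$ *small* if $|E|<t$. There are at most $(sN+1)^t\le U^2$ small sets. For a parameter $\theta\in[C^{-3},C^2]$, let $\theta_E=\theta\Gamma^{|E|}$. With all sets ranging over $\mathcal E$, define
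$$W_S=w_S\,\mathbb E_x[\mathbf 1_{S\subseteq x}A(x)],\qquad G_E=\sum_{S\supseteq E}W_S,$$
$$Z_E=\sum_{S\supseteq E}(c_{|S|}+\theta_E)W_S,\qquad Y_E=\theta_EG_E+\frac1L\sum_{e\notin E}Z_{E\cup\{e\}}.$$
The matrices $W_S$ and $G_E$ are positive definite. Our aim is to prove that $Z_\emptyset\succ0$ for a small $\theta$. The other $Z_E$ control its derivatives. Expanding the definitions gives
$$2Z_E-Y_E=\sum_{S\supseteq E}\left[c_{|S|}\Big(2-\frac{|S\setminus E|}L\Big)+\theta_E\Big(1-\frac{|S\setminus E|}{2s}\Big)\right]W_S.\tag{4}$$
Each bracket is at least $\theta_E/2-2C$. Hence
$$\theta_E\ge C^2\quad\Longrightarrow\quad Z_E\succ0\ \text{ and }\ Y_E\preceq2Z_E.\tag{5}$$
This applies to every $E$ that is not small, and to every $E$ when $\theta=C^2$.

On the open set of $\xi$ where all $Z_E\succ0$, we also have $Y_E\succ0$. There we define
$$K_E=\tfrac13Z_E^{-1/2}Y_EZ_E^{-1/2},\qquad \Phi=\Phi_\theta(\xi)=\sum_{E\text{ small}}\operatorname{Tr}K_E^{2\nu}.$$
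Elsewhere we set $\Phi=\infty$. If $\Phi\le4$, then $\|K_E\|\le4/3$ for every $E\in\mathcal E$, by (5) when $E$ is not small. Therefore
$$\theta_EG_E\preceq4Z_E,\qquad\sum_{e\notin E}Z_{E\cup\{e\}}\preceq4LZ_E.\tag{6}$$
The first inequality keeps $Z_E$ positive definite in limits, so the set $\{\Phi\le4\}$ is closed. On this set $\theta_EG_E/4\preceq Z_E\preceq(C+\theta_E)G_E$. By (1), the condition number of $Z_E$ is then at most $4(C^4+1)\cdot2CU\le U^2$.

We now define test functions using a smooth cutoff. Cutoffs that compare successive derivatives also appear in work on polynomial threshold functions [12]. Let $h(v)=((v-\frac12)(4-v))^{D+1}$ on $[\frac12,4]$, and let $h=0$ elsewhere, including at $\infty$. Then $0\le h\le C$, and $h\ge1$ on $[1,2]$. For small $E$, put
$$P_E(\xi)=h(\Phi)\left(\tfrac13Z_E^{-1}Y_E\right)^\nu,$$
interpreted as zero when $h(\Phi)=0$. Since $\{\Phi\le4\}$ is closed, $P_E$ is $D$ times continuously differentiable on $\mathbb R^V$. Write $\partial_T=\prod_{e\in T}\partial/\partial\xi_e$.

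**Lemma 2.** *For every $\xi$, every small $E$ and $0\le r\le D$,*
$$\sum_{T\subseteq V,\,|T|=r}\|\partial_TP_E(\xi)\|_F^2\le U^4\rho^{-2r}.$$

*Proof.* All these derivatives vanish unless $\frac12<\Phi(\xi)<4$, so assume this. Near $\xi$ we may treat $h$ as a polynomial. We show that the resulting formula for $P_E(\xi+\zeta)$ is holomorphic and has Frobenius norm at most $U^2$ for complex $\zeta$ with all $|\zeta_e|\le\rho$. The lemma then follows from Parseval's identity on the torus $|\zeta_e|=\rho$.

Moving to $\xi+\zeta$ multiplies $w_e$ by $1+z_e$, where $|z_e|\le2\sigma\rho$. Let $X$ be $Z_E$ or $Y_E$, and write $X=\sum_{S\supseteq E}b_SW_S$ with scalar coefficients $b_S$. Let $X'$ be its value at $\xi+\zeta$ divided by $\prod_{e\in E}(1+z_e)$. This factor cancels in $Z_E^{-1}Y_E$. Unprimed matrices are evaluated at $\xi$. Then
$$X'-X=\sum_{F\supsetneq E}\Big(\prod_{e\in F\setminus E}z_e\Big)X^F,\qquad\text{where } X^F=\sum_{S\supseteq F}b_SW_S.$$

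For $0\le a\le\theta_F$, let $Z_F^{(a)}=Z_F-(\theta_F-a)G_F$. By (6), $\pm Z_F^{(a)}\preceq3Z_F$. If $X=Z_E$, then $X^F=Z_F^{(\theta_E)}$. If $X=Y_E$, then with $a=\Gamma\theta_E\le\theta_F$,
$$X^F=\theta_EG_F+\frac{|F\setminus E|}LZ_F^{(a)}+\frac1L\sum_{e\notin F}Z^{(a)}_{F\cup\{e\}}.$$
In both cases (6) gives $\pm X^F\preceq19Z_F$. Iterating (6) shows that the sum of $Z_F$ over $F\supseteq E$ with $|F\setminus E|=j$ is at most $(4L)^jZ_E$. Treating real and imaginary parts separately, we obtain
$$\|Z_E^{-1/2}(X'-X)Z_E^{-1/2}\|\le38\sum_{j\ge1}(8\sigma\rho L)^j\le\frac1{2\nu}.$$

Thus $Z_E'$ is invertible. The matrix $K'_E=\frac13Z_E^{1/2}(Z_E')^{-1}Y_E'Z_E^{-1/2}$ satisfies
$$\|K_E'-K_E\|\le\Big(1-\frac1{2\nu}\Big)^{-1}\Big(\frac13+\frac43\Big)\frac1{2\nu}\le\frac1\nu.$$
Hence $\|K'_E\|^\nu\le(4^{1/(2\nu)}+1/\nu)^\nu\le2e$.

These estimates hold for all small $E$, and the direct sum of the $K'_E$ has order at most $U^3$. The Hölder and triangle inequalities for the Schatten $2\nu$-norm give
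$$|\Phi(\xi+\zeta)|\le\left(4^{1/(2\nu)}+U^{3/(2\nu)}/\nu\right)^{2\nu}\le4e^4.$$
So the polynomial $h$ has modulus at most $C$ at this point. Using the condition number of $Z_E$, we conclude that $\|P_E(\xi+\zeta)\|_F\le C\cdot\sqrt R\cdot U\cdot2e\le U^2$. □

**Lemma 3.** *For every small $E$, we have $\mathbb E\operatorname{Tr}\big(P_E^{\mathsf T}(2Z_E-Y_E)P_E\big)\ge-U^{-30}$.*

*Proof.* For fixed $x$ and $\xi$, define on the subsets of $x$
$$f(S)=A(x)^{1/2}P_E(\xi+\sigma\mathbf 1_S),\qquad\omega(S)=\mathbf 1_{E\subseteq S}\Big(2-\frac{|S|-|E|}L\Big).$$
By (1) and Lemma 2, $\|f(S)\|_F\le U^3$. The function $\omega$ has degree at most $t$ and takes values in $[0,2]$. Drop the nonnegative terms containing $\theta_E$ in (4), and apply (2). The expectation in the lemma is then at least
$$\mathbb E_{x,\xi}\sum_{S\subseteq x,\,|S|\le D}c_{|S|}\,\omega(S)\|f(S)\|_F^2.\tag{7}$$

Let $f_0(S)=\sum_{T\subseteq S,\,|T|\le400t}\Delta_Tf$. The function $\omega\|f_0\|_F^2$ has degree at most $801t\le D$. By (3), replacing $f$ with $f_0$ turns the sum in (7) into $\omega(x)\|f_0(x)\|_F^2\ge0$. For $|S|\le D$, we have $\|f_0(S)\|_F\le3^DU^3\le CU^3$ and
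$$\|f(S)-f_0(S)\|_F\le\delta:=\sum_{T\subseteq x,\ 400t<|T|\le D}\|\Delta_Tf\|_F.$$
So the replacement changes the sum by at most $4C^3U^3\delta\le U^4\delta$.

It remains to bound $\mathbb E\delta$. Fix $r$ classes, where $400t<r\le D$, and let $T$ be the part of $x$ in these classes. Then
$$\Delta_Tf=A(x)^{1/2}\int_{[0,\sigma]^r}\partial_TP_E(\xi+u)\,du,$$
where $u$ is placed on the coordinates in $T$. The density of $\xi+u$ relative to $\xi$ has second moment at most $e^{r\sigma^2}=N^{r/100}$. Each value of $T$ has probability at most $N^{-r/4}$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E_{x,\xi}\|\partial_TP_E(\xi+u)\|_F\le N^{r/200}\big(\mathbb E_{x,\xi}\|\partial_TP_E(\xi)\|_F^2\big)^{1/2}\le N^{r/200-r/8}\,U^2\rho^{-r}.$$
As $\sigma/\rho\le N^{1/100}$, this gives $\mathbb E\|\Delta_Tf\|_F\le U^3N^{-r/10}\le U^{-37}$. There are at most $C$ choices of classes, so $\mathbb E\delta\le U^{-36}$. □

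The next lemma shows that $\Phi$ almost never lies in $[1,2]$. Call $\xi$ *typical* if $w_e\ge1/N$ for all $e$. Since $w_e<1/N$ implies $\xi_e<-99\sigma$, a union bound shows that $\xi$ is typical with probability at least $1-1/N$.

**Lemma 4.** *For each $\theta\in[C^{-3},C^2]$, the probability that $\xi$ is typical and $1\le\Phi_\theta\le2$ is at most $U^{-15}$.*

*Proof.* Where $h(\Phi)\neq0$, we have
$$\sum_{E\text{ small}}\operatorname{Tr}\big(P_E^{\mathsf T}(2Z_E-Y_E)P_E\big)=h(\Phi)^2\sum_{E\text{ small}}\ \sum_{(\lambda,v)}\lambda^{2\nu}(2-3\lambda)\,v^{\mathsf T}Z_Ev.$$
Here $v$ runs over an orthonormal eigenbasis of $K_E$, and $\lambda>0$ is its eigenvalue. Elsewhere the left side is zero.

A positive term has $\lambda<2/3$, so $\lambda^{2\nu}\le U^{-24}$. For small $E$ we have $Z_E\preceq2C^7G_E$, and (1) gives $\sum_E\mathbb E\operatorname{Tr}G_E\le2C^2U$. The positive terms therefore have total expectation at most $8C^{11}U^{-23}\le U^{-22}$. By Lemma 3, the negative terms have total expected absolute value at most $U^{-22}+U^{-28}\le U^{-21}$.

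Now suppose that $\xi$ is typical and $1\le\Phi\le2$. Some eigenvalue of some $K_E$ with $E$ small satisfies $\lambda^{2\nu}\ge U^{-3}$. Then $\lambda\ge e^{-1/20}$, so $3\lambda-2\ge1/2$. By (6), (1) and the lower bound in Definition 3,
$$Z_E\succeq\tfrac14\theta_EW_E\succeq\tfrac14C^{-4}U^{-2}I\succeq2U^{-3}I.$$
The corresponding term is at most $-U^{-6}$. Markov's inequality finishes the proof. □

**Lemma 5.** *There is a fixed $\theta_*\in[C^{-3},C^{-2}]$ at which $Z_\emptyset\succ0$ with probability at least $0.99$.*

*Proof.* Start at $\theta=C^2$, and repeatedly multiply $\theta$ by $1-1/(12\nu)$. Let $\theta_*$ be the first value that is at most $C^{-2}$. There are at most $48\nu\ln C+1\le U$ steps. At the start, (5) gives $\Phi\le U^3(2/3)^{2\nu}<1$.

Suppose that $\Phi<1$ before a step. Then $\theta_EG_E\preceq Y_E\preceq3Z_E$ for all $E$. The step subtracts $\theta_EG_E/(12\nu)$ from $Z_E$, leaving at least $(1-1/(4\nu))Z_E\succ0$. It also decreases $Y_E$. By the Courant–Fischer theorem, each eigenvalue of $K_E$ grows by a factor of at most $(1-1/(4\nu))^{-1}$. So $\Phi$ at most doubles.

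Hence $\Phi$ cannot reach $1$ without landing in $[1,2]$. By Lemma 4, this has probability at most $1/N+U^{-14}$. Otherwise $\Phi_{\theta_*}<1$, and so $Z_\emptyset\succ0$. □

Finally, define the truncated likelihood ratio. Its two forms agree by (3):
$$\Lambda(x)=\sum_{S\subseteq x,\,|S|\le D}c_{|S|}w_S=\sum_{T\subseteq x,\,|T|\le D}\ \prod_{e\in T}(w_e-1).$$

**Lemma 6.** *With probability at least $0.99$, both $\mathbb E_x\Lambda(x)\ge0.9$ and $\mathbb E_x[\,|x\setminus H|\,\Lambda(x)]\le0.1$.*

*Proof.* Let $\mathcal I$ be a set of $r$ classes, where $1\le r\le D+1$. For $j\in\mathcal I$, let $\psi_j$ be a function of one Gaussian variable with mean zero and second moment at most $N^{1/100}$. The products $\prod_{j\in\mathcal I}\psi_j(\xi_{x_j})$ are orthogonal for different values of $(x_j)_{j\in\mathcal I}$. By Definition 3, their average over $x$ has $L^2$ norm at most $N^{r/200-r/8}\le N^{-r/10}$. Summed over all $\mathcal I$, these bounds total at most $\sum_{r\ge1}(sN^{-1/10})^r\le N^{-1/20}$. In particular, $\mathbb E_\xi|\mathbb E_x\Lambda-1|\le N^{-1/20}$.

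Next fix a class $j$, and let $b=\mathbf 1[x_j\notin H]$. In each term of $b\Lambda$, the factor belonging to class $j$ is $b$ or $b(w_{x_j}-1)$. Split this factor into its mean, which has absolute value at most $1$, and a centered part. This writes $b\Lambda$ as a constant plus products of the above kind, with each $\mathcal I$ occurring at most twice. By (2), the constant is $\mathbb E[b\,w_{x_j}]=\beta$. Summing over $j$,
$$\mathbb E_\xi\big|\mathbb E_x[\,|x\setminus H|\,\Lambda]\big|\le s(\beta+2N^{-1/20}).$$
Both bounds tend to zero as $s_0$ grows, so Markov's inequality applies. □

**Theorem 4.** *In the setting of this section, with probability at least $0.9$ the set $H$ has no certificate.*

*Proof.* Let $\Sigma(x)=\theta_*\sum_{S\subseteq x,\,|S|\le D}w_S\ge0$. Its expectation is at most $1/C$, so $\mathbb E_x\Sigma\le1/(10s)$ with probability at least $0.99$. Assume this event and the events in Lemmas 5 and 6. At $\theta_*$ we have $Z_\emptyset=\mathbb E_x[(\Lambda(x)+\Sigma(x))A(x)]$.

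Suppose that $B$ is a certificate. Then $\operatorname{Tr}(A(x)B)=|x\setminus H|-1+\tau\le s$, where $\tau=\operatorname{Tr}B/(10s)\in[0,0.1]$. Therefore
$$\operatorname{Tr}(Z_\emptyset B)\le\mathbb E_x[\,|x\setminus H|\,\Lambda]-(1-\tau)\,\mathbb E_x\Lambda+s\,\mathbb E_x\Sigma\le0.1-0.81+0.1<0.$$
This contradicts $Z_\emptyset\succ0$ and $B\succeq0$. □

## 4 Integrality Gap Result

In this section, we construct a matrix for which any small relaxation with a good gap would supply the certificates excluded by Theorem 4. Given integers $s\ge s_0$, $n\ge s^{2\cdot10^6}$ and $t\ge1$, set
$$\ell=\min\Big\{s,\Big\lfloor\frac{\log n}{2\cdot10^6\log s}\Big\rfloor\Big\},\quad q=\lfloor n^{1/(2\ell)}\rfloor,\quad N=q^\ell,\quad D=5000t,\quad g=\lceil8Ds^{2/\ell}\rceil.$$
Then $q\ge s^{10^6}$ and $n^{1/4}\le N\le n^{1/2}$. We will prove that the gap is at least $s/(4000(g+1))$. This is trivial if $g>s$, so we assume $g\le s$. In particular, $D<s$.

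**Lemma 7.** *There are maps $\pi_1,\dots,\pi_s:[\ell]\to[g]$ such that, for every set $\mathcal I\subseteq[s]$ of size $r\le D+1$, there are at least $r\ell/4$ distinct pairs $(i,\pi_j(i))$ with $i\in[\ell]$ and $j\in\mathcal I$.*

*Proof.* Choose the maps uniformly and independently. For a fixed $\mathcal I$, reveal its $r\ell$ pairs one at a time. Each repeats an earlier pair with conditional probability at most $D/g$. So the probability of more than $3r\ell/4$ repeats is at most
$$2^{r\ell}(D/g)^{3r\ell/4}\le2^{-5r/4}s^{-r}.$$
There are at most $s^r$ sets of size $r$, and $\sum_{r\ge1}2^{-5r/4}<1$. □

**Construction of the Matrix.** Identify $[N]$ with $[q]^\ell$. The matrix $M$ has a column for each $(j,a)\in V=[s]\times[q]^\ell$, and $n-sN$ padding columns. It has two kinds of rows.

- There is a *shared* row for each element of $[\ell]\times[g]\times[q]$. Column $(j,a)$ has a 1 in the $\ell$ shared rows $(i,\pi_j(i),a_i)$, for $i\in[\ell]$.
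- Each of the $n$ columns has a *private* row, whose only 1 is in that column.

All other entries are 0. The number of rows is $\ell gq+n\le s^2\sqrt n+n\le2n$.

For $H\subseteq V$, define the weights $p_H$ as follows. Each shared row has weight $1/\ell$. A private row has weight 0 if its column is in $H$, and weight 1 otherwise. As in Section 3, $H$ will be random with density $\beta\le N^{-1/800}$.

**Lemma 8.** *There is a $(D+1)$-spread random transversal $x$ and a number $g_0\le g$ such that $p_H\cdot y(x)=g_0+|x\setminus H|$ for all $H$ and all $x$ in the support.*

*Proof.* Choose $\phi:[\ell]\times[g]\to[q]$ uniformly. From class $j$, select the column $(j,a)$ with $a_i=\phi(i,\pi_j(i))$. The selected columns cover exactly one shared row for each distinct pair $(i,\pi_j(i))$. So the covered shared rows have a fixed total weight $g_0\le g$, and the private rows contribute $|x\setminus H|$.

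Let $|E|=r\le D+1$. If the event $E\subseteq x$ is possible, it prescribes the values of $\phi$ on some number $u$ of pairs. By Lemma 7, $r\ell/4\le u\le r\ell$. Its probability is $q^{-u}$, as required. □

**Lemma 9.** *With probability at least $0.9$, we have $opt(p_H)\ge s/4000$.*

*Proof.* Let $s'=\lceil s/2\rceil$ and $u=\lfloor\ell s'/2000\rfloor$. A solution of value below $s/4000$ has at least $s'$ columns in $H$ and covers at most $u$ shared rows. So some set of exactly $u$ shared rows contains all the shared 1's of $s'$ columns of $H$.

There are at most $(\ell gq)^u\le q^{2u}\le q^{\ell s'/1000}$ sets of $u$ shared rows. Fix one, and let $u_i$ count its rows with first coordinate $i$. In each class, it contains all the shared 1's of at most $\prod_iu_i\le(u/\ell)^\ell\le s^\ell$ columns. This gives at most $s^{2\ell}$ columns in total. The probability that $s'$ of them lie in $H$ is at most $(s^{2\ell}\beta)^{s'}$. The total failure probability is at most
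$$\big(q^{1/1000}s^2q^{-1/800}\big)^{\ell s'}\le q^{-1/5000}\le0.1.\qquad\square$$

**Theorem 5.** *There is an absolute constant $\kappa$ with the following property. For all integers $s\ge2$, $t\ge1$ and $n\ge s^\kappa$, there is a 0/1 matrix $M$ with $n$ columns and at most $2n$ rows such that every relaxation for $(M,n-s)$, in the sense of Definition 2, of size at most $n^t$ has gap at least*
$$\frac{s^{\,1-\kappa\log s/\log n}}{\kappa t}.$$

*Proof.* Take $\kappa\ge\max\{s_0,10^9\}$. For $s<s_0$ the bound is below 1. For $s\ge s_0$ we show that the gap is at least $s/(4000(g+1))$, assuming as before that $g\le s$.

Take the matrix above and a relaxation of size at most $n^t$. Lemma 1 gives matrices $A_J$ of order at most $n^t+1\le N^{5t}$. Apply Theorem 4 with $5t$ in place of $t$, the transversal of Lemma 8, and $A_0(x)=A_x$. Together with Lemma 9, it gives a set $H$ that has no certificate and satisfies $opt(p_H)\ge s/4000$.

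If $rel(p_H)\ge g_0+1$, then Lemmas 1 and 8 give $B\succeq0$ with $|x\setminus H|-1=\operatorname{Tr}(A_xB)$, which is a certificate. Hence $rel(p_H)<g+1$, and the gap is at least $s/(4000(g+1))$.

Finally, $s^{2/s}\le3$, so the choice of $\ell$ gives $s^{2/\ell}\le3s^{8\cdot10^6\log s/\log n}$. Since $g+1\le50000\,t\,s^{2/\ell}$, the theorem follows. □

**Corollary 6.** *Let $0<\varepsilon<1$ and $s=\lfloor n^{\varepsilon/(3\kappa)}\rfloor$. For all large $n$, there is a 0/1 matrix $M$ with $n$ columns and at most $2n$ rows such that every relaxation for $(M,n-s)$ of size at most $2^{s^{\varepsilon/3}}$ has gap at least $s^{1-\varepsilon}$.*

*Proof.* Apply Theorem 5 with $t=\lceil s^{\varepsilon/3}\rceil$. □

## 5 Greedy Linear Program

In this section, we give a linear program that matches Theorem 5 when $s$ is small. It uses two standard devices. We enumerate $t-1$ of the surviving columns and complete each choice greedily, and we combine the choices by a disjunctive formulation [2]. Let $1\le t\le s$, and let $Q$ range over the subsets of $[n]$ of size $t-1$.

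> **PROGRAM GREEDY-LP$(M,s,t)$**
>
> Minimize $p\cdot\eta$ over $\eta\in\mathbb R^m$ and the variables $\lambda_Q$ and $z_{Q,j}$, for $j\notin Q$, subject to:
>
> 1. $\sum_Q\lambda_Q=1$.
> 2. $0\le z_{Q,j}\le\lambda_Q$ and $\sum_{j\notin Q}z_{Q,j}=(s-t+1)\lambda_Q$.
> 3. $\displaystyle\eta\ge\frac ts\sum_Q\Big[\lambda_Q\,y(Q)+\sum_{j\notin Q}z_{Q,j}\big(y(Q\cup\{j\})-y(Q)\big)\Big]$.

For $t=1$, an optimal solution keeps the $s$ columns of smallest weighted sum. This is the greedy algorithm of [11].

**Theorem 7.** *For every nonnegative $m\times n$ matrix, Greedy-LP is a relaxation of size at most $2n^t+m$ and gap at most $s/t$.*

*Proof.* The size bound follows by counting inequalities.

Fix $J$ of size $s$. Let $\lambda$ be uniform on the sets $Q\subseteq J$, and let $z_{Q,j}=\lambda_Q\mathbf 1[j\in J]$. Constraints 1 and 2 hold. Draw $Q$ from $\lambda$ and $j$ uniformly from $J\setminus Q$, and put $Q'=Q\cup\{j\}$. The sum in constraint 3 equals
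$$\mathbb E\big[y(Q')+(s-t)(y(Q')-y(Q))\big].$$
Given $Q'$, the element $j$ is uniform in $Q'$. The difference $y_i(Q')-y_i(Q)$ is nonzero only if $j$ is the unique maximizer of row $i$ in $Q'$. Its expectation is therefore at most $y_i(J)/t$. So the sum is at most $(s/t)\,y(J)$, and $\eta=y(J)$ is feasible.

Now take any feasible point, and any $Q$ with $\lambda_Q>0$. The vector $(z_{Q,j}/\lambda_Q)_j$ is a convex combination of indicator vectors of sets $T\subseteq[n]\setminus Q$ of size $s-t+1$. For each such $T$,
$$y(Q)+\sum_{j\in T}\big(y(Q\cup\{j\})-y(Q)\big)\ge y(Q\cup T),$$
and $p\cdot y(Q\cup T)\ge opt(p)$. Averaging gives $p\cdot\eta\ge(t/s)\,opt(p)$. □

**Theorem 8.** *Let $n$ be sufficiently large and let $2\le t\le s\le2^{\sqrt{\log n}}$. Over nonnegative matrices $M$ with $n$ columns and at most $2n$ rows, the worst case of the best gap of a relaxation for $(M,n-s)$ of size at most $n^t$ is $\Theta(s/t)$, with absolute constants. The same holds if only linear relaxations are allowed.*

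*Proof.* Greedy-LP$(M,s,t-1)$ has size at most $2n^{t-1}+2n\le n^t$ and gap at most $s/(t-1)\le2s/t$. For the lower bound, we have $n\ge s^\kappa$ once $\sqrt{\log n}\ge\kappa$. Also $s^{\kappa\log s/\log n}\le2^\kappa$. So Theorem 5 gives a gap of at least $s/(\kappa2^\kappa t)$. □

## 6 Conclusion

When at most $2^{\sqrt{\log n}}$ columns survive, the greedy ratio $n-k$ is optimal up to a constant factor among polynomial size linear and semidefinite relaxations with weight-independent constraints. Improving it by a large factor $t$ takes size $n^{\Theta(t)}$. For larger $s$, our lower bound loses a factor $s^{O(\log s/\log n)}$, and we have not determined the exact trade-off there. The results do not cover methods that choose their constraints after seeing the weights. We made no attempt to optimize the constants.
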